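# Optimal scaling of combined search directions can be as slow as steepest descent

Claude

*Autonomous unpublished manuscript*

**Abstract** We study methods for unconstrained minimization that compute at most $p$ directions per iteration, give them the weights that minimize the objective, and stop at the first iterate whose gradient has norm at most $\varepsilon$. Consider any deterministic choice of directions that includes the Newton direction whenever the Hessian is positive definite, or the gradient together with a regularized Newton step, or a negative curvature direction whenever one exists. We construct a function of $3p+4$ variables on which the method needs $\Omega(\varepsilon^{-2})$ iterations. The other directions are arbitrary, and the Lipschitz constant of the Hessian can be as small as desired. Optimal scaling can therefore destroy the $O(\varepsilon^{-3/2})$ bound of cubic regularization. For convex functions with a level set of given diameter, an exact linesearch along the cubic step, with a fixed and sufficiently large regularization parameter, has worst-case complexity $\Theta(\varepsilon^{-2/3})$, against $O(\varepsilon^{-1/2})$ for unit steps. The lower bounds concern the iterates, not other trial points. We give three safeguards that restore the order $\varepsilon^{-3/2}$.

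**Keywords** Line search · Negative curvature · Subspace minimization · Worst-case complexity

**AMS Subject Classification** 49M37 · 65K05 · 90C30 · 90C60

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ has Lipschitz-continuous first and second derivatives. Avelino et al. [2] compute several directions in each iteration, typically the gradient, a Newton direction and a negative curvature direction. They scale these directions by approximately minimizing $f$ over the weights of their combination. They prove that limit points are second-order critical, report substantial savings, and recommend scaling whenever directions of different kinds are combined. Related subspace steps go back to Byrd et al. [4], whereas Gould et al. [10] select one direction instead of combining.

Two improvements of this scheme suggest themselves: better weights and better directions. For the second there is an obvious candidate. Cubic regularization finds a gradient of norm at most $\varepsilon$ in $O(\varepsilon^{-3/2})$ iterations (Nesterov and Polyak [14]), and this order is optimal (Carmon et al. [5]). If the cubic step is one of the directions, optimal weights decrease $f$ at least as much as that step does. Shea and Schmidt [15] use this comparison of function values to analyze Newton's method with exact searches, and they propose an exact linesearch along the cubic step.

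The closest lower bounds that we know are those of Cartis et al. They show that steepest descent and Newton's method may need essentially $\varepsilon^{-2}$ iterations [6], and that exact linesearches do not help steepest descent [7]. In [8], Newton's method takes $\varepsilon^{-2}$ iterations on a function whose Hessian is Lipschitz continuous along the path of the iterates. Mascarenhas [12] shows that Newton's method can fail with exact linesearches, and Kuruzov et al. [11] construct slow orbits for searches in the plane of the gradient and the previous step. None of these examples covers a search subspace that contains a step of optimal complexity.

We show that the two improvements together leave the worst case at the level of steepest descent. For every deterministic method in three broad classes, one of which contains every choice of directions allowed in [2], optimal weights lead to $\Omega(\varepsilon^{-2})$ iterations. This holds in fixed dimension, with a globally Lipschitz Hessian, and with scaling problems that have no spurious local solutions. It remains true when the directions include a cubic or higher-order step that would, on its own, be faster.

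Three ideas are borrowed. The use of some variables to carry the gradient and others to lengthen the steps comes from the Newton examples in [6, 8]. Building the function in response to the method is the technique of Nemirovski and Yudin [13]. Our convex example uses a two-step cycle of the kind studied by Akaike [1] and Forsythe [9].

Section 2 defines the methods. Section 3 proves the upper and lower bounds. Section 4 applies them to the implementations in [2] and discusses safeguards, and Sect. 5 states the limits of the results.

## 2 General description of the algorithms

We write $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$, and use Euclidean norms. Table 1 describes the methods.

**Table 1** Combination of directions with optimal scaling

| Step | Operation |
|---|---|
| 0 | **[Initialization]** Take $x_0=0$, $\varepsilon>0$ and $k=0$ |
| 1 | **[Test]** Stop if $\lVert g_k\rVert\le\varepsilon$ |
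| 2 | **[Directions]** Choose at most $p$ directions, with span $V_k$. Let $A_k=x_k+V_k$ |
| 3 | **[Scaling]** Let $x_{k+1}$ be a stationary point of the restriction of $f$ to $A_k$, with $f(x_{k+1})\le f(x_k)$ |
| 4 | **[Update]** Increase $k$ and return to Step 1 |

Step 3 allows global or local minimization over the weights. In our examples it has a unique outcome. We denote by $N_\varepsilon$ the index at which the method stops. Adding a second-order test to Step 1 can only increase this index.

The rule in Step 2 is deterministic. It may depend on $\varepsilon$, and on the values and all derivatives of $f$ at $x_k$ and on $A_0\cup\dots\cup A_{k-1}$. We consider three alternative conditions on it.

- **C1** There is $\vartheta\in(0,1]$ such that, whenever $H_k\succ0$,
$$\min_{d\in V_k}\big(g_k^Td+\tfrac12d^TH_kd\big)\le-\tfrac12\vartheta\, g_k^TH_k^{-1}g_k .$$
- **C2** Whenever $H_k\succ0$ and $g_k$ is not an eigenvector of $H_k$, the subspace $V_k$ contains two linearly independent vectors of $\operatorname{span}\{g_k,H_kg_k,H_k^2g_k,\dots\}$.
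- **C3** Whenever $H_k$ has a negative eigenvalue, $V_k$ contains a vector $d$ with $d^TH_kd<0$.

Condition C1 holds with $\vartheta=1$ if the Newton direction is included. Condition C2 holds if $V_k$ contains $g_k$ and $(H_k+\mu_k I)^{-1}g_k$, for any $\mu_k\ge0$. Condition C3 is part of the framework of [2].

### 2.1 The cubic step

For $\sigma>0$, the cubic step $s_k$ is a global minimizer of

$$m_k(s)=g_k^Ts+\tfrac12s^TH_ks+\tfrac13\sigma\|s\|^3 .$$

With $\mu_k=\sigma\|s_k\|$, it satisfies [14]

$$(H_k+\mu_kI)s_k=-g_k,\qquad H_k+\mu_kI\succeq0, \tag{2}$$

and consequently

$$-m_k(s_k)=\tfrac12s_k^T(H_k+\mu_kI)s_k+\tfrac16\sigma\|s_k\|^3. \tag{3}$$

## 3 Complexity properties

Given $L,M,\Delta>0$, we use the following assumptions.

- **A1** The level set $\mathcal S_0=\{x:f(x)\le f(x_0)\}$ is compact, and $f(x_0)-\min f\le\Delta$.
- **A2** On $\mathbb R^n$, $\|\nabla^2f\|\le L$ and $\nabla^2f$ is Lipschitz continuous with constant $M$.

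We begin with the upper bounds that follow from comparing function values. The arguments are standard, and the convex one follows [14].

**Theorem 1** *Assume A1 and A2.*

*(a) If $f(x_{k+1})\le f(x_k-g_k/L)$ for all $k$, then $N_\varepsilon\le2L\Delta\varepsilon^{-2}$.*

*(b) If $\sigma\ge M$, $\varepsilon\le L^2/(2\sigma)$ and $f(x_{k+1})\le f(x_k+s_k)$ for all $k$, then $N_\varepsilon\le4L\Delta\varepsilon^{-2}$. If, in addition, $f$ is convex and $\mathcal S_0$ has diameter at most $D$, then $N_\varepsilon\le1+8D(\sigma L)^{1/3}\varepsilon^{-2/3}$.*

*Proof* In case (a), each iteration decreases $f$ by at least $\varepsilon^2/(2L)$.

In case (b), the decrease is at least $-m_k(s_k)$. If $\mu_k\le L$, then (2) and (3) bound it below by $\|g_k\|^2/(4L)$. Otherwise it exceeds $L^3/(6\sigma^2)$. In both cases it is at least $\varepsilon^2/(4L)$.

For convex $f$, let $\rho_k=f(x_k)-\min f$. Since $f(x_{k+1})\le f(y)+\frac12\sigma\|y-x_k\|^3$ for all $y$, we have

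$$\rho_{k+1}\le(1-t)\rho_k+\tfrac12\sigma t^3D^3\qquad(0\le t\le1).$$

Take $t=3/(k+3)$, multiply by $(k+1)(k+2)(k+3)$, and sum. This gives $\rho_k\le14\sigma D^3/k^2$. Hence $N_\varepsilon\le k+56X^3/k^2$ for every $k\ge1$, where $X=D(\sigma L)^{1/3}\varepsilon^{-2/3}$. Choose $k=\lceil5X\rceil$. □

For unit cubic steps one also has

$$\|\nabla f(x_k+s_k)\|\le\tfrac32\sigma\|s_k\|^2. \tag{4}$$

The same argument then gives the known bounds $O(\varepsilon^{-3/2})$ and $O(\varepsilon^{-1/2})$. We now show that optimal weights can lose both improvements.

### 3.1 General combinations of directions

We construct a sequence of strictly convex quadratics $q_k$. Each has a very flat direction $a_k$, along which the iterate moves a long way for little gain. The next quadratic agrees with $q_k$ on $A_k$, but has a gradient of size about $\varepsilon$ orthogonal to $A_k$. The main task is to join these quadratics without disturbing any earlier search.

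Fix $n\ge3p+4$, $\vartheta\in(0,1]$ and an integer $N\ge1$. Take an orthogonal decomposition $\mathbb R^n=\mathcal Y\oplus\mathcal T$ with $\dim\mathcal T=p+1$. Choose $\theta\in(0,1]$ so that, for a unit vector $z\in\mathbb R^{p+2}$, the band $\{a:|a^Tz|<\theta\}$ covers less than $1/N$ of the unit sphere. Set

$$\ell=\frac{5L}6,\quad \omega=\frac{\varepsilon^2}{\ell},\quad \delta=\frac\vartheta8,\quad \Omega=\frac\omega{\delta^2},\quad \beta=\frac{\theta^2}3,\quad \Lambda=\frac{112}{\beta\vartheta}.$$

For a large number $R\ge2$ with $\Omega/R^2<\ell$, let

$$R_k=\Lambda^{k+1}R,\qquad \kappa_k=\Omega/R_k^2\qquad(k\ge-1).$$

At stage $k$ we have a point $x_k$, a value $\phi_k$, unit vectors $a_k\in\mathcal Y$ and $b_k\in\mathcal T$, and a symmetric matrix $B_k$. This matrix preserves $\mathcal Y$ and $\mathcal T$, and satisfies

$$\begin{gathered}B_k=\ell I\ \text{ on }\mathcal T,\qquad B_k\preceq\kappa_{-1}I\ \text{ on }\mathcal Y,\\ B_ka_k=\kappa_ka_k,\qquad B_k\succeq\kappa_{k-1}I\ \text{ on }a_k^\perp .\end{gathered} \tag{5}$$

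Write $\|w\|_k^2=w^TB_kw$ and define

$$n_k=R_ka_k+\frac\varepsilon\ell b_k,\qquad q_k(x)=\phi_k+\tfrac12\|x-x_k-n_k\|_k^2-\tfrac12\|n_k\|_k^2 .$$

Thus $n_k$ is the Newton step of $q_k$ at $x_k$, and

$$\|n_k\|_k^2=\Omega+\omega,\qquad \nabla q_k(x_k)=-\kappa_kR_ka_k-\varepsilon b_k. \tag{6}$$

Let $\mathcal E_k=\{q_k\le\phi_k\}$, and let $U_k$ be the closed unit ball centered at $x_k$.

We start from $x_0=0$, $\phi_0=0$, any $a_0$ and $b_0$, and $B_0=\kappa_{-1}I$ on $\mathcal Y\cap a_0^\perp$. The first function is $F_0=q_0$.

Suppose that $k\le N-2$ and that a subspace $V_k$ of dimension at most $p$ is given. Let $x_{k+1}$ minimize $q_k$ on $A_k=x_k+V_k$, and put $\phi_{k+1}=q_k(x_{k+1})$. We call $V_k$ *admissible* if

$$\phi_k-\phi_{k+1}\ge\tfrac12\vartheta\|n_k\|_k^2. \tag{7}$$

Choose unit vectors $b_{k+1}\in\mathcal T$ and $a_{k+1}\in\mathcal Y$ such that $b_{k+1}\perp V_k$ and

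$$a_{k+1}\perp V_k+\mathbb Ra_k,\qquad \operatorname{dist}(a_{k+1},V_j+\mathbb Ra_k)\ge\theta\quad(j<k). \tag{8}$$

To see that $a_{k+1}$ exists, take a subspace $Z\subset\mathcal Y\cap(V_k+\mathbb Ra_k)^\perp$ of dimension $p+2$. For each $j<k$ it contains a unit vector $z_j$ orthogonal to $V_j+\mathbb Ra_k$. The corresponding bands do not cover the unit sphere of $Z$.

With $\Pi=I-a_{k+1}a_{k+1}^T$, set

$$B_{k+1}=\Pi B_k\Pi+\kappa_{k+1}a_{k+1}a_{k+1}^T .$$

This preserves (5), and $B_{k+1}a_k=\kappa_ka_k$. The restrictions of $q_k$ and $q_{k+1}$ to $A_k$ have the same Hessian, and both are stationary at $x_{k+1}$ with value $\phi_{k+1}$. Therefore

$$q_{k+1}=q_k\quad\text{on }A_k. \tag{9}$$

Finally, let $P_k$ be the orthogonal projector onto $\operatorname{span}\{a_k,a_{k+1}\}$. Fix a nondecreasing $C^\infty$ function $S$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. With $v=x-x_k$, define

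$$\chi_k(x)=S\!\left(\frac{8\|P_kv\|}{\vartheta R_k}\right)\left[1-S\!\left(\frac{4\|v-P_kv\|}{\beta\|P_kv\|}\right)\right],$$

where $\chi_k=0$ if $P_kv=0$. The next function is

$$F_{k+1}=(1-\chi_k)F_k+\chi_kq_{k+1}. \tag{10}$$

**Lemma 1** *If $V_k$ is admissible, then $\chi_k=1$ on a neighborhood of $\mathcal E_{k+1}\cup U_{k+1}\cup\{q_k\le\phi_{k+1}\}$. The support of $\chi_k$ is at distance at least $R$ from $x_k$ and from each $A_j$ with $j<k$.*

*Proof* For $x\in\mathcal E_k$ we have $\|x-x_k\|_k\le2\|n_k\|_k\le3\sqrt\Omega$. By (5), the vector $x-x_k$ has length at most $3R_k$, and its component orthogonal to $a_k$ has length at most $3R_{k-1}$. In particular,

$$\|x_k-x_j\|\le6R_{k-1}\qquad(j<k). \tag{11}$$

The orthogonal complement of $\{a_k,a_{k+1}\}$ is invariant under $B_{k+1}$, and $B_{k+1}\succeq\kappa_{k-1}I$ on it. Hence $\|(I-P_k)(x-x_{k+1})\|\le3R_{k-1}$ for $x\in\mathcal E_{k+1}$. On all three sets in the statement we therefore have

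$$\|v-P_kv\|\le6R_{k-1}<\beta\vartheta R_k/16 .$$

For the first claim it remains to show that $\|P_kv\|>\vartheta R_k/4$ on these sets.

Minimizing $q_k$ over the component in $\mathcal T$ gives, for every $w$ with component $w_{\mathcal Y}$ in $\mathcal Y$,

$$q_k(x_k+w)-\phi_k\ge-\Omega\,\frac{a_k^Tw}{R_k}-\frac\omega2+\frac12\|w_{\mathcal Y}\|_k^2. \tag{12}$$

If $q_k(x)\le\phi_{k+1}$, then (7) and (12) imply

$$a_k^Tv\ge\tfrac12(\vartheta-\delta^2)R_k\ge0.49\,\vartheta R_k .$$

This applies to $x_{k+1}$. As $\vartheta R_k\ge112R$, it also settles the case $x\in U_{k+1}$.

For $x\in\mathcal E_{k+1}$, put

$$\xi=\frac{a_k^T(x-x_{k+1})}{R_k},\qquad \zeta=\frac{a_{k+1}^T(x-x_{k+1})}{R_{k+1}} .$$

Inequality (12) at stage $k+1$ gives $\xi^2\le\delta^2+2\zeta$. If $\zeta\le\delta^2$, then $|\xi|<0.22\vartheta$, and so $a_k^Tv>\vartheta R_k/4$. Otherwise,

$$a_{k+1}^Tv=\zeta R_{k+1}>\delta^2\Lambda R_k>\vartheta R_k/4 .$$

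This proves the first claim.

On the support of $\chi_k$ we have $\|P_kv\|\ge\vartheta R_k/8\ge R$ and $\|v-P_kv\|\le\beta\|P_kv\|/2$. Let $j<k$, write $P_kv=\alpha a_{k+1}+\alpha'a_k$, and let $t=\operatorname{dist}(P_kv,V_j)$. Condition (8), at stages $k$ and $k-1$, gives

$$t\ge\theta|\alpha|,\qquad t\ge\theta|\alpha'|-|\alpha| .$$

Thus $t\ge\beta\|P_kv\|$. Using (11),

$$\operatorname{dist}(x,A_j)\ge\tfrac12\beta\|P_kv\|-6R_{k-1}\ge R_{k-1}\ge R. \qquad\square$$

Let $q_*(x)$ be $\ell/2$ times the squared norm of the component of $x$ in $\mathcal T$.

**Lemma 2** *Suppose that $V_0,\dots,V_{N-2}$ are admissible, and let $F=F_{N-1}$.*

*(i) For $k<N$, $F=F_k$ near $U_k\cup A_0\cup\dots\cup A_{k-1}$, and $F=q_k$ on $U_k$.*

*(ii) For $k<N-1$, $F>\phi_k$ on $A_k\setminus\mathcal E_k$, and $F=q_k$ on a neighborhood in $A_k$ of $A_k\cap\mathcal E_k$.*

*(iii) $F$ is coercive and $F(x_0)-\min F\le39N\varepsilon^2/(\vartheta^2L)$.*

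*(iv) For every $\nu\ge2$ there is a constant $C$, independent of $R$ and of the subspaces, such that $\|\nabla^i(F-q_*)\|\le C/R$ on $\mathbb R^n$ for $2\le i\le\nu$.*

*Proof* Part (i) follows from Lemma 1 and (10).

We claim that

$$F_k=q_k\ \text{ near }\mathcal E_k,\qquad F_k>\phi_k\ \text{ outside }\mathcal E_k. \tag{13}$$

This is clear for $k=0$. If it holds at stage $k$, then $\{F_k\le\phi_{k+1}\}=\{q_k\le\phi_{k+1}\}$. By Lemma 1, $F_k>\phi_{k+1}$ wherever $\chi_k<1$. Also, $q_{k+1}>\phi_{k+1}$ outside $\mathcal E_{k+1}$, and $\chi_k=1$ near that set. Hence (13) holds at stage $k+1$.

On $A_k$, part (i) and (9) give $F=F_{k+1}=(1-\chi_k)F_k+\chi_kq_k$. Together with (13), this proves (ii).

At each point, $F$ is a convex combination of $q_0,\dots,q_{N-1}$, so it is coercive. By (13), its minimum is that of $q_{N-1}$. Each stage lowers $\phi_k$ by at most $(\Omega+\omega)/2\le39\varepsilon^2/(\vartheta^2L)$, and $\phi_{N-1}-\min q_{N-1}$ obeys the same bound. This proves (iii).

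For (iv), let $C$ denote constants independent of $R$ and of the subspaces, and put

$$e_k=\max_{2\le i\le\nu}\ \sup_x\|\nabla^i(F_k-q_*)(x)\| .$$

In suitable orthonormal coordinates, $\chi_k$ is a fixed smooth function of $v/R_k$. This function vanishes near the origin and is positively homogeneous of degree zero outside a ball. Therefore, on the support of $\chi_k$,

$$\|\nabla^i\chi_k\|\le C\|v\|^{-i},\qquad \|v\|\ge R,\qquad \|x-x_{k+1}\|\le C\|v\| .$$

Let $h=q_{k+1}-F_k$. It vanishes at $x_{k+1}$. Since $B_k,B_{k+1}\preceq\ell I$, we have $\|\nabla h(x_{k+1})\|\le2\sqrt{\ell(\Omega+\omega)}$. By (5), its derivatives of orders $2,\dots,\nu$ are bounded by $\hat e=e_k+\kappa_{-1}$. On the support of $\chi_k$ it follows that

$$|h|\le C(\|v\|+\hat e\|v\|^2),\qquad \|\nabla h\|\le C(1+\hat e\|v\|).$$

Leibniz's rule applied to $F_{k+1}=F_k+\chi_kh$ now gives $e_{k+1}\le C(e_k+1/R)$. Since $e_0\le\Omega/R^2$ and $N$ is fixed, (iv) follows. □

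We can now prove the main result.

**Theorem 2** *Let $L,M,\Delta,\varepsilon>0$ and $n\ge3p+4$. Consider a deterministic rule with at most $p$ directions that satisfies C1, C2 or C3. Take $\vartheta=1$ under C2 and $\vartheta=9/10$ under C3. There is a function $f\in C^\infty(\mathbb R^n)$ satisfying A1 and A2 for which*

$$N_\varepsilon\ge N:=\left\lfloor\frac{\vartheta^2L\Delta}{40\,\varepsilon^2}\right\rfloor .$$

*For $k<N-1$, Step 3 has exactly one possible outcome, which is the global minimizer of $f$ on $A_k$. For any prescribed $\nu\ge3$, the derivatives of $f$ of orders $3,\dots,\nu$ can be made uniformly as small as desired.*

*Proof* We may assume $N\ge1$. All requirements on $R$ below are independent of the subspaces, so $R$ can be fixed before the rule is consulted.

*Conditions C1 and C2.* At stage $k$, let $V_k$ be the subspace that the rule chooses for $F_k$. The Hessian at $x_k$ is $B_k\succ0$, so C1 gives (7). By (6), the gradient is the sum of two eigenvectors with distinct eigenvalues. Its Krylov space is therefore $\operatorname{span}\{a_k,b_k\}$. Under C2 this entire plane lies in $V_k$, so $n_k\in V_k$ and (7) holds.

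Take $f=F$. By Lemma 2(i), the rule makes the same choices for $f$ as it did during the construction. By Lemma 2(ii), the only outcome of Step 3 is $x_{k+1}$. Equation (6) gives $\|g_k\|>\varepsilon$ for $k<N$. Parts (iii) and (iv) give A1, A2 and the derivative bounds when $R$ is large.

*Condition C3.* Fix a $C^\infty$ function $\psi:\mathbb R^n\to[0,1]$ that equals $1$ near $0$ and is supported in the open unit ball. Define

$$u_j(x)=-\tfrac12(1+\delta^2)\kappa_j\big(a_j^T(x-x_j)\big)^2\,\psi(x-x_j).$$

At stage $k$, apply the rule to $F_k+\sum_{j\le k}u_j$. The balls $U_j$ are disjoint by Lemma 1. Hence the value and gradient at $x_k$ are unchanged, while the Hessian becomes $B_k-(1+\delta^2)\kappa_ka_ka_k^T$. It has the eigenvalue $-\delta^2\kappa_k$ along $a_k$.

By C3, the subspace $V_k$ contains a vector

$$d=R_ka_k+w,\qquad w\perp a_k,\qquad \|w\|_k^2<\delta^2\kappa_kR_k^2=\omega .$$

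Then $\|d-n_k\|_k^2<4\omega\le\|n_k\|_k^2/16$, so $V_k$ is admissible.

Take $f=F+\sum_{j<N}u_j$. Since $U_j$ lies in the support of $\chi_{j-1}$, Lemma 1 shows that later terms do not alter the information used at stage $k$. The added terms, and their derivatives up to any fixed order, are $O(R^{-2})$. Thus A1, A2 and the derivative bounds again hold for large $R$.

It remains to identify the outcome of Step 3. On $A_k$, the term $u_{k+1}$ vanishes by (8), and the terms $u_j$ with $j\ge k+2$ vanish by Lemma 1. For $j\le k$ and large $R$, (12) gives on $U_j$

$$f\ge\phi_j-\frac\Omega{R_j}-\frac\omega2-\kappa_j>\phi_j-\frac{\vartheta\Omega}2\ge\phi_{j+1}.$$

The set $\{f\le\phi_k\}$ therefore misses $U_j$ for $j<k$. By Lemma 2(ii), the only possible outcome outside $U_k$ is $x_{k+1}$.

Finally, let $x\in U_k$ satisfy $f(x)\le\phi_k$. Then $q_k(x)\le\phi_k+\kappa_k$, and so $\|x-x_k-n_k\|_k\le2\sqrt\Omega$. Since $\|d\|\le2R_k$ and $\|\nabla u_k\|=O(\kappa_k)$,

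$$\nabla f(x)^Td\le-\Omega\Big(1-\frac1{R_k}\Big)+2\sqrt{\Omega\omega}+O\Big(\frac\Omega{R_k}\Big).$$

The right-hand side is negative for large $R$, because $2\sqrt{\Omega\omega}=2\delta\Omega\le\Omega/4$. Thus $x$ is not stationary on $A_k$. A global minimizer on $A_k$ exists by coercivity, so it must be $x_{k+1}$. □

When the gradient is among the directions and the weights are globally optimal, Theorems 1(a) and 2 determine the worst case as $\Theta(L\Delta\varepsilon^{-2})$, for fixed $\vartheta$ and $\varepsilon^2=O(L\Delta)$. Neither $p$ nor $M$ affects this order.

Under C1 and C2, the function is exactly quadratic near each iterate. The step obtained by regularizing a Taylor model of any order $\nu\ge2$ with a multiple of $\|s\|^{\nu+1}$ then has the form $-(H_k+\mu I)^{-1}g_k$. On its own, such a step leads to $O(\varepsilon^{-(\nu+1)/\nu})$ iterations when the $\nu$th derivative is Lipschitz continuous [3]. Combined optimally with the gradient, it falls under C2 and needs $\Omega(\varepsilon^{-2})$.

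### 3.2 Convex problems and the cubic step

The steps in Theorem 2 are very long, and the theorem does not cover a search along the cubic step alone. The next example has short steps and a convex objective. It concerns the rule

$$V_k=\operatorname{span}\{s_k,\,g_k,\,H_kg_k,\dots,H_k^{p-2}g_k\}, \tag{14}$$

with $V_k=\operatorname{span}\{s_k\}$ when $p=1$.

**Theorem 3** *Fix $p\ge1$ and $\sigma,L,M,\Delta,D>0$. For all sufficiently small $\varepsilon$ there are convex functions on $\mathbb R^{p+1}$, satisfying A1 and A2, on which rule (14) has the following behavior.*

*(a) For one of them, $N_\varepsilon\ge L\Delta/(9\varepsilon^2)$.*

*(b) For another, $\mathcal S_0$ has diameter at most $D$ and*

$$N_\varepsilon\ge\tfrac13\,4^{-p/3}D(\sigma L)^{1/3}\varepsilon^{-2/3}.$$

*In both cases the steps counted have length $O(\varepsilon^{2/3})$.*

*Proof* Let $\lambda_i=iL/p$ for $0\le i\le p$. For $\mu>0$, define $c>0$ and $\gamma_i>0$ by

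$$c\sum_{i=0}^p\binom pi\frac1{\lambda_i+\mu}=\frac{\mu^2}{\sigma^2},\qquad \gamma_i^2=c\binom pi(\lambda_i+\mu). \tag{15}$$

Then $\|\gamma\|^2=2^pc\,(L/2+\mu)$, and $c\sim\mu^3/\sigma^2$ as $\mu\to0$. By continuity we can choose $\mu=\mu(\varepsilon)\to0$ so that $\|\gamma\|=2\varepsilon$.

For $\bar y>0$, consider

$$f(y,t)=-\gamma_0y+\Psi(y-\bar y)+\sum_{i=1}^p\big(\gamma_it_i+\tfrac12\lambda_it_i^2\big).$$

Here $\Psi=0$ on $(-\infty,0]$ and $\Psi''(u)=\min(Mu,L)$ for $u\ge0$. This function is convex and coercive, and satisfies A2.

Suppose that the current point has $y\le\bar y$ and a gradient $g$ whose components satisfy $|g^{(i)}|=\gamma_i$. This holds at the origin. The Hessian is $H=\operatorname{diag}(\lambda_0,\dots,\lambda_p)$. By (15), the vector $s=-(H+\mu I)^{-1}g$ satisfies $\sigma\|s\|=\mu$, so it is the cubic step. The search subspace is

$$V=\{\pi(H)s:\ \deg\pi\le p-1\},$$

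and it has dimension $p$.

Define $\hat g^{(i)}=(-1)^ig^{(i)}$. For $\deg\pi\le p-1$,

$$\hat g^T\pi(H)s=-c\sum_{i=0}^p(-1)^i\binom pi\pi(\lambda_i)=0,$$

since the sum is a $p$th finite difference. Thus $V=\hat g^\perp$.

Let $\tau=2\sum_{i\text{ odd}}\gamma_i^2/\lambda_i$, and define $d$ by

$$d^{(0)}=\frac\tau{\gamma_0},\qquad d^{(i)}=-\frac{2g^{(i)}}{\lambda_i}\ \ (i\text{ odd}),\qquad d^{(i)}=0\ \ (i\ge2\text{ even}).$$

Then $\hat g^Td=0$ and $g+Hd=\hat g$. The quadratic part of $f$ is strictly convex along $V$, because $\hat g^{(0)}\ne0$. As $\Psi\ge0$, the step $d$ is the unique outcome of Step 3 provided that $y+d^{(0)}\le\bar y$.

The gradient therefore alternates between two vectors of norm $2\varepsilon$, and $N_\varepsilon>\bar y/d^{(0)}$. As $\varepsilon\to0$,

$$\tau\sim2^pc\sim\frac{8\varepsilon^2}L,\qquad \gamma_0\sim\frac{\mu^2}\sigma,\qquad d^{(0)}\sim2\cdot4^{p/3}\Big(\frac{\varepsilon^2}{\sigma L}\Big)^{1/3}.$$

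The other components of $d$ are $O(\varepsilon)$. Moreover, $f(0)-\min f=\gamma_0\bar y+o(1)$, uniformly in $\bar y$.

For (a), take $\bar y=0.95\Delta/\gamma_0$. Then A1 holds for small $\varepsilon$, and $N_\varepsilon>0.95\Delta/\tau$.

For (b), take $\bar y=3D/4$. Then $f(0)-\min f\to0$. On $\mathcal S_0$ we have $t=o(1)$, $y\ge-O(\varepsilon^2/\gamma_0)=-o(1)$ and $y\le\bar y+o(1)$. The diameter is thus at most $D$ for small $\varepsilon$, and $N_\varepsilon>3D/(4d^{(0)})$ gives the result. □

For fixed $p$ and $\sigma\ge M$, both bounds match Theorem 1(b) up to constant factors, including the dependence on $L$, $\sigma$, $\Delta$ and $D$.

For $p=1$, the optimal weight of $s_k$ in this example is $2(1+\mu/L)$. The same iterates result from minimizing over nonnegative combinations of $s_k$ and $-g_k$. Indeed, the derivative along $-g_k$ at the new point is $\gamma_1^2-\gamma_0^2>0$, so the optimal weight of $-g_k$ is zero.

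## 4 Implementation and safeguards

### 4.1 The algorithms NSM and TRSM

The implementations in [2, Sect. 4.1] use the unmodified Newton direction when $H_k\succ0$, and fix its weight at one. The other weights may be initialized at zero. They are then updated by Newton steps (NSM) or trust-region steps (TRSM), and a backtracking search follows.

Apply Theorem 2 to these directions, with C1 and $\vartheta=1$. Then $x_{k+1}=x_k+n_k$. At the initial weights the reduced gradient is zero and the reduced Hessian is positive definite, so neither update changes them. The decrease is $\frac12|g_k^Tn_k|$, and the unit step passes the linesearch for every sufficient decrease parameter below $1/2$.

With this initialization, both implementations need at least $\lfloor L\Delta/(40\varepsilon^2)\rfloor$ iterations, however many scaling iterations they perform. Appending further deterministic directions with zero initial weights, the cubic step included, does not change this conclusion.

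### 4.2 Recovering the optimal order

Assume A1, A2 and $\sigma\ge M$. The simplest remedy is already implicit in [14]: ensure $f(x_{k+1})\le f(x_k+s_k)$, and also test the gradient at $x_k+s_k$. By (3) and (4), this test succeeds within $O(1+\Delta\sqrt\sigma\,\varepsilon^{-3/2})$ iterations.

Two other safeguards give the same order in $\varepsilon$ at the iterates themselves. One bounds the weight. The other keeps exact linesearches but selects a single direction.

**Theorem 4** *Assume A1, A2 and $\sigma\ge M$.*

*(a) Let $1\le\bar\alpha<2$, and let $x_{k+1}$ minimize $f$ on $\{x_k+\alpha s_k:0\le\alpha\le\bar\alpha\}$. Then*

$$N_\varepsilon\le\left(\frac{\sqrt{2L\Delta}+4\sigma^{1/3}(6\Delta)^{2/3}}{(2-\bar\alpha)\,\varepsilon}\right)^{3/2}.$$

*(b) There is a deterministic rule with $p=1$, depending on $\sigma$ and $\varepsilon$, such that moving to the first stationary point along each search ray gives*

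$$N_\varepsilon\le219\,\Delta\sqrt\sigma\,\varepsilon^{-3/2}+\frac{L}{20\sqrt{\sigma\varepsilon}} .$$

*Proof* By (2), for $0<\alpha\le1$,

$$\nabla f(x_k+\alpha s_k)^Ts_k\le-\alpha\sigma\|s_k\|^3+\tfrac12M\alpha^2\|s_k\|^3<0 .$$

Either search along $s_k$ therefore takes a weight of at least one, and decreases $f$ by at least $-m_k(s_k)$.

(a) Equation (3) gives $\sum_k\|s_k\|^3\le6\Delta/\sigma$. Equation (2) and Taylor's theorem give

$$\|g_{k+1}\|\le(\bar\alpha-1)\|g_k\|+4\sigma\|s_k\|^2 .$$

For finite $N\le N_\varepsilon$, let $G=(\sum_{k<N}\|g_k\|^{3/2})^{2/3}\ge\varepsilon N^{2/3}$. Minkowski's inequality yields

$$(2-\bar\alpha)G\le\|g_0\|+4\sigma(6\Delta/\sigma)^{2/3}.$$

The claim follows from $\|g_0\|^2\le2L\Delta$.

(b) Let $r=(\varepsilon/(11\sigma))^{1/2}$. Search along $s_k$ as long as $-m_k(s_k)>\sigma r^3/6$. This phase has at most $6\Delta/(\sigma r^3)$ iterations.

Let $\bar x$ be the first iterate at which the inequality fails, and omit its index from $g,H,s,\mu,m$. Let $P$ be the projector onto the eigenspaces of $H$ with eigenvalues at least $4\sigma r$. From then on, keep $P$ fixed and search along $-Pg_k$.

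By (3), $\|s\|\le r$ and $s^T(H+\mu I)s\le\sigma r^3/3$. Take $u$ in the range of $P$ with $\|u\|=r$, and put $Q=u^THu\ge4\sigma r^3$. The Cauchy–Schwarz inequality for $H+\mu I$ gives

$$|g^Tu|^2\le\tfrac13\sigma r^3\cdot\tfrac54Q\le\tfrac5{48}Q^2 .$$

Hence

$$f(\bar x+u)-f(\bar x)\ge\Big(\tfrac12-\sqrt{\tfrac5{48}}-\tfrac1{24}\Big)Q>0 .$$

Since $f$ decreases along every step, all later iterates have the form $\bar x+u$ with $u=Pu$ and $\|u\|<r$. At such points, (2) gives

$$\|(I-P)\nabla f(\bar x+u)\|\le5\sigma r\|s\|+\tfrac12Mr^2\le\varepsilon/2 .$$

While $\|g_k\|>\varepsilon$, each step therefore decreases $f$ by at least $\|Pg_k\|^2/(2L)\ge3\varepsilon^2/(8L)$. On the other hand,

$$f(\bar x+u)-f(\bar x)\ge m(s)-\tfrac12\sigma r^3\ge-\tfrac23\sigma r^3 .$$

The second phase thus has at most $16L\sigma r^3/(9\varepsilon^2)$ iterations. Substituting the value of $r$ completes the proof. □

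The limit $2$ in part (a) cannot be raised. For any fixed $\bar\alpha>2$, the weight $2(1+\mu/L)$ in Theorem 3 is feasible when $\varepsilon$ is small, and the worst case becomes $\Theta(\varepsilon^{-2})$. Part (b) shows that Theorem 2 would be false without some condition on the directions.

## 5 Conclusions

Solving the scaling problem of [2] exactly does not improve the worst-case order of steepest descent, whatever deterministic directions are added to those used there. It can also remove the advantage of a cubic or higher-order step. Optimal weights inherit that step's decrease in $f$, but not the control of the next gradient given by (4).

These are worst-case results, with functions that depend on $\varepsilon$, and they do not contradict the savings observed in [2]. They count iterations until an *iterate* passes the test. As Sect. 4.2 shows, testing the cubic trial point avoids them, and a method that rescales a cubic step should include that test.

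Two cases remain open here: randomized rules, and rules that combine the cubic step with other directions without satisfying C1, C2 or C3.

## References

1. Akaike, H.: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Statist. Math. **11**, 1–16 (1959)
2. Avelino, C.P., Moguerza, J.M., Olivares, A., Prieto, F.J.: Combining and scaling descent and negative curvature directions. Math. Program. **128**, 285–319 (2011)
3. Birgin, E.G., Gardenghi, J.L., Martínez, J.M., Santos, S.A., Toint, Ph.L.: Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. Math. Program. **163**, 359–368 (2017)
4. Byrd, R.H., Schnabel, R.B., Shultz, G.A.: Approximate solution of the trust region problem by minimization over two-dimensional subspaces. Math. Program. **40**, 247–263 (1988)
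5. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
6. Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim. **20**, 2833–2852 (2010)
7. Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the complexity of the steepest-descent with exact linesearches. Technical Report RAL-TR-2012-015, Rutherford Appleton Laboratory (2012)
8. Cartis, C., Gould, N.I.M., Toint, Ph.L.: Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization. arXiv:1709.07180 (2017)
9. Forsythe, G.E.: On the asymptotic directions of the $s$-dimensional optimum gradient method. Numer. Math. **11**, 57–76 (1968)
10. Gould, N.I.M., Lucidi, S., Roma, M., Toint, Ph.L.: Exploiting negative curvature directions in linesearch methods for unconstrained optimization. Optim. Methods Softw. **14**, 75–98 (2000)
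11. Kuruzov, I., Dorofeev, I., Gasnikov, A.: Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727 (2026)
12. Mascarenhas, W.F.: On the divergence of line search methods. Comput. Appl. Math. **26**, 129–169 (2007)
13. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
14. Nesterov, Yu., Polyak, B.T.: Cubic regularization of Newton method and its global performance. Math. Program. **108**, 177–205 (2006)
15. Shea, B., Schmidt, M.: Greedy Newton: Newton's method with exact line search. arXiv:2401.06809 (2024)
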